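\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Open Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\mx}{\mathcal{X}}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\supp}{supp}

\title{ID3 Learns Smoothed Juntas: A Proof by Nested Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brutzkus, Daniely and Malach proved that the ID3 algorithm learns $\log(n)$-Juntas
in polynomial time under smoothed product distributions. We give a short,
self-contained proof of their theorem in which the size of a gain is never
estimated. The two label frequencies produced by an irrelevant split lie between
the two produced by some relevant split, so the irrelevant split loses by concavity
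alone. The proof gives a smaller sample bound, and the same bound serves every
strictly concave impurity function. This includes the entropy, which the Lipschitz
assumption of the original theorem excludes.
\end{abstract}

\section{Introduction}

The ID3 algorithm \cite{quinlan} grows a decision tree greedily, each time
splitting on the variable that most reduces the impurity of the labels. Under the
uniform distribution this rule can be misled even by the parity of two bits.
Brutzkus, Daniely and Malach \cite{bdm} showed that such failures are fragile. Once
the biases of a product distribution are randomly perturbed, ID3 learns any function
of $\log n$ variables exactly, from polynomially many examples.

Their proof goes through the covariance between a variable and the label at a node.
It has four estimates: (i) the empirical covariance concentrates; (ii) a small
covariance gives a small gain, if the impurity function is Lipschitz; (iii) a large
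covariance gives a large gain, if the impurity function is strongly concave; and
(iv) some covariance is large. For (iv), a Fourier expansion of the target is
shifted and rescaled until an anti-concentration lemma of Kalai and Teng \cite{kt}
applies.

In this paper we use the fact that ID3 depends only on the \emph{order} of the
gains. Associate with a split the interval between the label frequencies of its two
children. If one such interval lies strictly inside another, its split has the
smaller gain. An irrelevant variable gives a tiny interval near the mean label of
the node, and a suitable relevant variable gives an interval that extends past it on
both sides. This one comparison replaces (ii) and (iii), together with the
covariance and both regularity assumptions. Step (i) becomes Hoeffding's inequality
for a frequency. For (iv), the mean label is a polynomial in the biases with
\emph{integer} coefficients, which a direct induction handles with no change of
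basis or of variables. The only outside tools are the inequalities of Markov and
Hoeffding.

\paragraph{Related Work}
The closest work is \cite{bdm}, and we know of no other proof of its main theorem.
(Numbering and comparisons refer to its arXiv version.) We keep its plan of showing
that ID3 splits only on variables of the Junta, and its notation for subcubes. The
smoothed model is due to Kalai and Teng \cite{kt}. Our Lemma~\ref{lem:moment} is a
moment form of their Lemma~3 for integer polynomials. The ideas of exposing one
variable at a time and of using the moment of order $-1/2$ are theirs.

The fact about concave functions in Lemma~\ref{lem:nested} is classical. It is the
two-point case of the convex order behind Blackwell's comparison of experiments
\cite{blackwell}. Zimmermann \cite{zimmermann} studies how impurity functions rank
splits in terms of their two label frequencies. Under the uniform distribution,
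where the exact intervals are concentric, rankings of variables that hold for all
impurity functions were used by Fiat and Pechyony \cite{fp} and by Blanc, Lange and
Tan \cite[Proposition~7.7]{blt}. For biased product distributions, Blanc, Lange,
Qiao and Tan \cite[Lemma~1]{blqt} compare the gain with the squared length of the
interval, assuming two-sided bounds on the second derivative of the impurity
function. What we add is the observation that, for a Junta, the \emph{empirical}
intervals are nested, so that no estimate of this kind is needed.

\subsection{Problem Setting}

\paragraph{The ID3 Algorithm}
Examples are pairs $(x,y)\in\{0,1\}^n\times\{0,1\}$, and $\Pr_S$ denotes frequency
in a sample $S$, counted with multiplicity. Fix a \emph{strictly concave} function
$C:[0,1]\to\mathbb{R}$, called the impurity function. Nothing else is assumed about
$C$, so every function allowed in the theorems of \cite{bdm} is allowed here. The
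gain of the variable $x_i$ is
\[
\Gain(S,i)=C\big(\Pr\nolimits_S[y=1]\big)
-\sum_{b\in\{0,1\}}\Pr\nolimits_S[x_i=b]\;C\big(\Pr\nolimits_S[y=1\mid x_i=b]\big),
\]
where terms of weight zero are omitted. If only one label occurs in $S$, ID3 returns
a leaf with that label. Otherwise it queries an unused variable $x_i$ of maximal
gain, with ties broken arbitrarily. It then builds the two subtrees recursively,
from the examples with $x_i=0$ and from those with $x_i=1$.

\paragraph{Learning Juntas}
The target $f:\{0,1\}^n\to\{0,1\}$ is a \emph{$k$-Junta}: its value is determined by
the coordinates in a set $J\subseteq[n]$ of size $k\ge1$. Under the distribution
$\cd$, the bits $x_i\sim\mathrm{Bernoulli}(p_i)$ are independent and $y=f(x)$. We
always have $p_i\in(\alpha,1-\alpha)$ for all $i\in[n]$, where $\alpha>0$. We say
that ID3 \emph{succeeds} on $S\sim\cd^m$ if it returns a tree of depth at most $k$
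that equals $f$ on all of $\{0,1\}^n$. Such a tree has zero generalization error,
and a successful run evaluates at most $2^kn$ gains.

\subsection{Results}

For fixed $\alpha,c>0$ and $k\le\log n$, both sample bounds below are polynomial in
$n$ and $1/\delta$.

\paragraph{Learning Parities}
The first result recovers Theorem~1 of \cite{bdm}.\footnote{Theorem~4 of \cite{bdm}
is a variant that leaves the biases outside $J$ unrestricted. We do not treat that
variant.} It is a by-product of the method, and the main theorem does not rely on
it.

\begin{theorem}\label{thm:parity}
Let $f(x)=\sum_{i\in J}x_i \bmod 2$, and suppose that $|p_i-\frac12|\ge c>0$ for all
$i\in J$. Let $\delta\in(0,1)$. If
$m\ge4\alpha^{-k-2}(2c)^{-2k}\ln\big(2(3n)^k/\delta\big)$, then ID3 succeeds with
probability at least $1-\delta$.
\end{theorem}

\paragraph{Smoothed Analysis of Learning General Juntas}
In a \emph{smoothed $(\alpha,c)$-distribution}, the target $f$ and numbers
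$\hat p_i\in(\alpha+c,1-\alpha-c)$ are fixed first. The biases $p_i$ are then drawn
independently and uniformly from $[\hat p_i-c,\hat p_i+c]$. In particular,
$\alpha+c<\frac12$.

\begin{theorem}[Main theorem]\label{thm:junta}
Let $\cd$ be a smoothed $(\alpha,c)$-distribution labelled by a $k$-Junta, and let
$\delta_1,\delta_2\in(0,1)$. If
\[
m\ \ge\ 4\,\alpha^{-k-2}\Big(\frac{36}{c}\Big)^{2k}\delta_1^{-4}\,
\ln\frac{2(3n)^k}{\delta_2},
\]
then ID3 succeeds with probability at least $1-\delta_1-\delta_2$ over the biases
and the sample.
\end{theorem}

Taking $k\le\log n$ and $\delta_1=\delta_2=\delta/2$ gives Theorem~2 of \cite{bdm}.
Its quantitative form, Theorem~5 there, follows as well. For $C$ that is
$\beta$-strongly concave, $\gamma$-Lipschitz and zero at $0$ and $1$, that theorem
asks for a sample size of order
\[
(\gamma/\beta)^2\,\alpha^{-2k-8}\,c^{-8k}\,\delta_1^{-8}\,k\log(n/\delta_2).
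\]
Our bound is at most an absolute constant times this. Indeed,
$\beta/8\le C(\frac12)\le\gamma/2$ gives $\gamma/\beta\ge\frac14$. Also
$\alpha^{-1}(36/c)^2<\alpha^{-2}c^{-8}$, because by the AM--GM inequality
$36^2\alpha c^6\le6^{10}\big(\frac{\alpha+c}{7}\big)^7<6^{10}/14^7<1$.

\subsection{Open Question}

An extension from Juntas to trees of logarithmic depth was conjectured in
\cite{bdm}. Blanc, Lange, Qiao and Tan \cite{blqt} have since found depth-$k$
targets on which greedy splitting needs depth $2^{\Omega(k)}$, even after smoothing.
For Juntas, our argument leaves a quantitative question unanswered.

\begin{question}
For constant confidence, Theorem~\ref{thm:junta} uses
$O_\alpha(\lambda^kk\log n)$ examples, where $\lambda=36^2/(\alpha c^2)$. How small
can $\lambda$ be made, as a function of $\alpha$ and $c$?
\end{question}

\section{Proofs}

\subsection{General Approach}

A \emph{node} is a vector $w\in\{0,1,*\}^n$. It fixes the coordinates in
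$\supp(w)=\{i:w_i\ne*\}$, and so defines a subcube $\mx_w$. Let $S_w$ be the part of
the sample that falls in $\mx_w$. The true and the empirical label frequencies at
$w$ are
\[
\mu_w=\Pr\nolimits_\cd[y=1\mid x\in\mx_w],\qquad q_w=\Pr\nolimits_{S_w}[y=1].
\]
For $i\notin\supp(w)$, we write $\mu_w^{i,b}$ and $q_w^{i,b}$ for the same
quantities at the child of $w$ that also fixes $x_i=b$.

The first lemma compares two splits. It is the only place where $C$ enters.

\begin{lemma}\label{lem:nested}
Suppose that $x_i$ and $x_j$ each split $S_w$ into two nonempty parts. If both
$q_w^{j,0}$ and $q_w^{j,1}$ lie strictly between $q_w^{i,0}$ and $q_w^{i,1}$, then
$\Gain(S_w,j)<\Gain(S_w,i)$.
\end{lemma}

The second says that the empirical frequencies are accurate down to depth $k$.

\begin{lemma}\label{lem:sample}
Fix $\cd$, $\tau\in(0,\frac12]$ and $\delta\in(0,1)$, and let
$m\ge\alpha^{-k}\tau^{-2}\ln\big(2(3n)^k/\delta\big)$. With probability at least
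$1-\delta$, every node $w$ with $|\supp(w)|\le k$ has $S_w\ne\emptyset$ and
$|q_w-\mu_w|<\tau$.
\end{lemma}

Call a node $w$ \emph{mixed} if $\supp(w)\subseteq J$ and $f$ is not constant on
$\mx_w$. Call $\cd$ \emph{$\epsilon$-separated} if every mixed node $w$ has some
$i\in J\setminus\supp(w)$ with $|\mu_w^{i,1}-\mu_w^{i,0}|\ge\epsilon$. The two
lemmas show that separation is enough for learning.

\begin{theorem}\label{thm:basic}
Let $\epsilon,\delta\in(0,1)$. If $\cd$ is $\epsilon$-separated and
$m\ge4\alpha^{-k-2}\epsilon^{-2}\ln\big(2(3n)^k/\delta\big)$, then ID3 succeeds with
probability at least $1-\delta$.
\end{theorem}

We prove these three statements next, and then establish separation for parities and
for smoothed Juntas.

\subsection{Proof of the basic lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:nested}]
For any split, $q_w$ is the average of the frequencies of the two children, with the
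weights that appear in the gain. Hence subtracting an affine function from $C$
changes no gain, and we may assume that $C(q_w^{i,0})=C(q_w^{i,1})=0$. By strict
concavity, $C$ is then positive strictly between these two points. Thus
$\Gain(S_w,j)<C(q_w)=\Gain(S_w,i)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Fix $w$. The count $N=|S_w|$ is binomial with parameters $m$ and
$\rho=\Pr[x\in\mx_w]\ge\alpha^k$. Given $N$, the labels in $S_w$ are independent
$\mathrm{Bernoulli}(\mu_w)$ variables. By Hoeffding's inequality \cite{hoeffding},
the conclusion fails at $w$ with conditional probability at most $2e^{-2\tau^2N}$,
a bound that holds trivially when $N=0$. Since $e^{-2u}\le1-u$ for
$0\le u\le\frac12$, the probability of failure at $w$ is at most
\[
2\,\E\big[(1-\tau^2)^N\big]=2(1-\rho\tau^2)^m\le2e^{-m\alpha^k\tau^2}
\le\delta/(3n)^k .
\]
A union bound over the at most $(2n+1)^k\le(3n)^k$ nodes finishes the proof.
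\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
Put $\tau=\alpha\epsilon/2$ and assume the conclusion of Lemma~\ref{lem:sample}.
Suppose that ID3 reaches a node $w$ with $\supp(w)\subseteq J$. We show that it
either returns a leaf that is correct on all of $\mx_w$, or splits on a variable in
$J$. The theorem then follows by induction from the root.

If $f$ is constant on $\mx_w$, then ID3 returns the correct leaf, since
$S_w\ne\emptyset$. Otherwise $w$ is mixed. Then $|\supp(w)|<k$, so
Lemma~\ref{lem:sample} covers every child of $w$. Take the index $i\in J$ given by
separation. We have
\[
\mu_w=(1-p_i)\,\mu_w^{i,0}+p_i\,\mu_w^{i,1},
\]
and both weights exceed $\alpha$. So $\mu_w^{i,0}$ and $\mu_w^{i,1}$ lie on opposite
sides of $\mu_w$, each at distance at least $\alpha\epsilon=2\tau$ from it.
Therefore
\[
\text{one of }q_w^{i,0},\,q_w^{i,1}\text{ is below }\mu_w-\tau
\text{ and the other is above }\mu_w+\tau .
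\]
In particular both labels occur in $S_w$, and ID3 makes a split. For $j\notin J$,
the bit $x_j$ is independent of the bits in $J$, so
$\mu_w^{j,0}=\mu_w^{j,1}=\mu_w$. Therefore
\[
\text{both of }q_w^{j,0},\,q_w^{j,1}\text{ lie in }(\mu_w-\tau,\ \mu_w+\tau).
\]
By Lemma~\ref{lem:nested}, $x_j$ has a smaller gain than $x_i$, and it is not chosen.
\end{proof}

\subsection{Parities}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
Let $w$ be mixed, put $F=J\setminus\supp(w)$, and take any $i\in F$. Averaging
$(-1)^y$ over a child of $w$ gives
$1-2\mu_w^{i,b}=\pm(-1)^b\prod_{l\in F\setminus\{i\}}(1-2p_l)$, with a sign that
depends only on $w$. As $2c<1$, we get
$|\mu_w^{i,1}-\mu_w^{i,0}|=\prod_{l\in F\setminus\{i\}}|1-2p_l|\ge(2c)^k$.
Apply Theorem~\ref{thm:basic} with $\epsilon=(2c)^k$.
\end{proof}

\subsection{Juntas}

Now the biases $p_i$ are independent, and each is uniform on an interval of length
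$2c<1$.

\begin{lemma}\label{lem:moment}
Let $G$ be a nonzero multilinear polynomial with integer coefficients in at most $d$
of the biases. Then $\E\,|G|^{-1/2}\le(2/\sqrt c)^d$.
\end{lemma}

\begin{proof}
We use induction on $d$. If $G$ is constant, then $|G|\ge1$ and the claim holds.
Otherwise write $G=A+p_iB$, where $A$ and $B$ do not involve $p_i$ and $B$ is a
nonzero polynomial. By induction $\E|B|^{-1/2}\le(2/\sqrt c)^{d-1}$, and in
particular $B\ne0$ almost surely. Among intervals of length $2c$, the integral of
$|t|^{-1/2}$ is largest on $[-c,c]$. So, with the other biases fixed,
\[
\E_{p_i}|G|^{-1/2}=|B|^{-1/2}\;\E_{p_i}\Big|p_i+\frac AB\Big|^{-1/2}
\le|B|^{-1/2}\cdot\frac1{2c}\int_{-c}^{c}|t|^{-1/2}\,dt
=\frac2{\sqrt c}\,|B|^{-1/2}.
\]
Averaging over the other biases completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:junta}]
Put $\epsilon=\delta_1^2(c/36)^k$. Fix a mixed node $w$, let
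$F=J\setminus\supp(w)$, and let $f_w:\{0,1\}^F\to\{0,1\}$ be the restriction of $f$
to $\mx_w$. Then
\[
\mu_w=\sum_{z\in\{0,1\}^F}f_w(z)\prod_{l\in F}p_l^{\,z_l}(1-p_l)^{1-z_l}
\]
is a multilinear polynomial in $(p_l)_{l\in F}$ with integer coefficients. It agrees
with $f_w$ on $\{0,1\}^F$, so it is not constant. Hence $\mu_w=A+p_iB$ for some
$i\in F$, where $A$ and $B$ do not involve $p_i$ and $B$ is a nonzero polynomial.
The index $i$ and the polynomial $B$ depend only on $f$ and $w$.

Conditioning on $x_i=b$ amounts to substituting $p_i=b$, so
$\mu_w^{i,1}-\mu_w^{i,0}=B$. By Markov's inequality and Lemma~\ref{lem:moment},
\[
\Pr\big[|B|<\epsilon\big]\le\sqrt\epsilon\;\E|B|^{-1/2}
\le\sqrt\epsilon\,(2/\sqrt c)^k=\delta_1/3^k .
\]
The set of mixed nodes depends only on $f$ and has at most $3^k$ elements. So $\cd$
is $\epsilon$-separated with probability at least $1-\delta_1$. For each choice of
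the biases for which this holds, Theorem~\ref{thm:basic} shows that ID3 succeeds
with probability at least $1-\delta_2$.
\end{proof}

\end{document}
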